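\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Scheduling with Probabilistic Per-Packet Real-Time Guarantee in Disk Networks:\\ Asymptotic Approximation Ratio $1/(1+\ln 2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultra-reliable, low-latency communications (URLLC) require that every packet receive enough transmission opportunities before its deadline. For this problem of Probabilistic Per-packet Real-time Communications (PPRC), Meng, Zhang and Gross proposed a local schedulability test and stated an approximation ratio of $1/6$. We show that their test accepts some unschedulable traffic, and we develop a replacement for networks whose conflicts are given by disks of bounded radius ratio. Our \emph{local-bundle-rounding (LBR)} algorithm is deterministic and distributed, and it uses known link locations and periodic arrival times. For heterogeneous periods and deadlines, its approximation ratio approaches $1/(1+\ln2)>0.59$ as the number of channels grows. This bound exceeds $0.65$ if every packet needs at least two opportunities, and it tends to $1$ with that number. The guarantee has a very large additive term, which is independent of network size and traffic. For equal disks and any number of channels, a second local test certifies that a schedule exists, with ratio $1/5-\varepsilon$. As a special case, LBR colors unit disk graphs with $(1+\ln2+\varepsilon)\chi_f+O_\varepsilon(1)$ colors, improving the best known coefficient $2.0483$.
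\end{abstract}

\begin{IEEEkeywords}
URLLC, probabilistic per-packet real-time communications (PPRC) guarantee, schedulability test, disk graphs.
\end{IEEEkeywords}

\section{Introduction}

Industrial control and extended reality depend on the timely arrival of individual packets. A good long-run delivery rate does not help a control loop that loses several samples in a row. Probabilistic Per-packet Real-time Communications (PPRC) \cite{Chen} therefore ask that each packet meet its deadline with a prescribed probability. This is achieved by reserving $X_i$ transmission opportunities for every packet of link $i$.

In a multi-cell network, these reservations must also avoid interference, and both scheduling and admission control should be local. Meng, Zhang and Gross \cite{MZG} formulated this problem and proposed the local-deadline-partition (LDP) algorithm. Their main results are a schedulability condition based on \emph{feasible sets} \cite[Theorem 3]{MZG} and an approximation ratio of $1/6$ \cite[Theorem 7]{MZG}. The argument for the ratio uses equal circular exclusion regions and deadlines equal to periods.

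Even in that geometry, a large ratio is hard to obtain. When all periods, deadlines and demands equal one, the problem is unit disk graph coloring. Its approximation factor was $3$ from 1991 \cite{Peeters} until da Fonseca and Dutta \cite{FD} lowered it to $2.0483$ in 2026. A PPRC ratio above $0.49$ thus requires progress on coloring, as well as a way of handling packets whose time windows are unrelated.

\paragraph{Contributions.}
We consider networks in which two links conflict when their interference disks meet, and in which the ratio of the radii is bounded. Link locations and arrival times are known.
\begin{itemize}
\item We give a ten-link network that passes the feasible-set test of \cite{MZG} but has no schedule (Theorem~\ref{thm:counter}). That test therefore has to be replaced.

\item We develop the deterministic, distributed local-bundle-rounding (LBR) algorithm. Suppose that every packet needs at least $X$ opportunities, and that there are $N$ channels. LBR serves all packets of a link if
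\[ (c_X+\varepsilon)\,W(B)+C\le N \]
for a constant number of bounded regions $B$ around the link (Theorem~\ref{thm:main}). Here $W(B)$ is a linear-programming lower bound on the number of channels that any scheduler needs, $c_1=1+\ln 2$, and $c_X\le 1+1/\sqrt X$. The constant $C$ is very large, but depends only on $\varepsilon$ and the radius ratio.

\item It follows that the approximation ratio approaches $1/c_X>0.59$ as $N$ grows. If deadlines equal periods, it is enough that $N$ times the shortest deadline grows, and the test takes polynomial time. For equal disks and every $N$, a second test has ratio $1/5-\varepsilon$. The second test proves that a schedule exists but does not come with a distributed scheduler (Theorems~\ref{thm:allN} and~\ref{thm:ratio}).

\item For unit disk graphs given by their disks, we lower the coefficient of the fractional chromatic number in \cite{FD} from $2.0483$ to $1+\ln2+\varepsilon\approx1.694$, again with an additive constant (Corollary~\ref{cor:color}).
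\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} presents the algorithm, the tests and their ratios. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Real-time computing scheduling}

On identical processors, P-fair \cite{Pfair} and DP-fair \cite{DPfair} scheduling track a fluid schedule without losing capacity. We also start from a fluid schedule. Under interference, however, a channel carries an independent set of links, and rounding must keep these links compatible while serving their different windows.

\subsection{Real-time communications in wireless networks}

Chen et al.\ \cite{Chen} introduced PPRC for one cell and one channel. Meng et al.\ \cite{MZG} extended the model to conflict graphs and multiple channels, and we know of no later improvement of their ratio. Tsanikidis and Ghaderi \cite{TG} guarantee long-run delivery ratios on conflict graphs, which is different from protecting each packet. Jones and Modiano \cite{JM} obtain hard multi-hop deadlines from a generalization of pinwheel scheduling.

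\subsection{Coloring and rounding}

The closest technical work is \cite{FD}, which colors a unit disk graph with $2.0483\chi_f+O(1)$ colors, where $\chi_f$ is the fractional chromatic number. It follows the Round-and-Approx scheme of Bansal, Caprara and Sviridenko \cite{BCS}: sample independent sets from a fractional solution, and treat the uncovered vertices separately. Sampling takes place in shifted squares \cite{HM}. The uncovered vertices are colored greedily at a loss of $3$, which gives $1+\ln3$, and reusing colors gives $2.0483$.

We take Round-and-Approx and the shifted squares from these papers. Our main new step reduces the loss on the uncovered demand from $3$ to $2$ by combining Ramsey's theorem with the Lucchesi--Younger theorem \cite{LY}. It uses the planarity of two independent sets of disks, which is familiar from local search \cite{CH}. Pachter and Kim \cite{PK} applied the Lucchesi--Younger theorem in a similar way to forcing sets of perfect matchings. To meet every deadline deterministically, we combine conditional expectations with the Beck--Fiala argument \cite{BF}. Our second test is an application of the Aharoni--Haxell theorem \cite{AH}. Table~\ref{tab:related} compares the guarantees.

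\begin{table}[!htbp]
\centering
\caption{Approximation ratios under disk interference}\label{tab:related}
\begin{tabular}{|l|l|l|l|}\hline
Work & Disks & Traffic & Ratio\\\hline
LDP \cite{MZG} & equal & $D_i=T_i$ & $1/6$ (stated; see Theorem~\ref{thm:counter})\\\hline
Coloring \cite{FD} & equal & $D_i=T_i=X_i=1$ & $0.488$\\\hline
LBR & bounded ratio & $D_i\le T_i$ & $1/c_X>0.59$ as $N\to\infty$\\\hline
Theorem~\ref{thm:allN} & equal & $D_i\le T_i$ & $1/5-\varepsilon$ for all $N$ (existence)\\\hline
\end{tabular}
\end{table}

\section{System Model and Problem Definition}\label{sec:model}

\subsection{Network model}

The network has a finite set $E$ of links and $N$ channels. Time consists of slots $t=0,1,2,\dots$. A \emph{transmission opportunity} is one channel in one slot. As in \cite{MZG}, a link may use several channels in a slot.

\subsection{Interference model}

Fix $r_0\in(0,1/2]$. In a \emph{disk network}, link $i$ has a location $z_i\in\mathbb R^2$ and a radius $r_i\in[r_0,1/2]$. Distinct links $i$ and $j$ \emph{conflict} if and only if $|z_i-z_j|\le r_i+r_j$. The network is \emph{uniform} if all radii are $1/2$, so that each link excludes the links within distance $1$. A set of links is \emph{independent} if no two of them conflict. Links that share a channel in a slot must be independent.

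\subsection{PPRC traffic model}

Link $i$ generates a packet every $T_i$ slots, starting at a known slot. The \emph{window} of a packet consists of the $D_i\le T_i$ slots that begin at its arrival. Hence the windows of one link are disjoint. With link reliability $p_i$ and required delivery probability $S_i$, a packet needs
$X_i=\lceil\log_{1-p_i}(1-S_i)\rceil$
opportunities in its window \cite{Chen,MZG}. Throughout, $X$ is a positive integer with $X_i\ge X$ for all $i$. The shortest and longest deadlines are $D_{\min}$ and $D_{\max}$.

\subsection{PPRC scheduling problem}

The traffic is \emph{schedulable} if some conflict-free schedule gives each packet of each link $i$ at least $X_i$ opportunities in its window. We seek a local sufficient test for this property and a scheduler for the accepted traffic. Table~\ref{tab:notation} lists the main symbols introduced below.

\begin{table}[!htbp]
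\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|l|l|l|l|}\hline
$m$ & number of layers & $k$ & tiles per block\\\hline
$W(B)$ & fluid load of $B$ & $\overline W(B)$ & static load of $B$\\\hline
$h$ & entries per unit of demand & $s/h$ & probability that a row is open\\\hline
$L=P\ell$ & rows per bundle & $\Phi$ & channel cost of a bundle\\\hline
\end{tabular}
\end{table}

\section{URLLC Scheduling with Probabilistic Per-Packet Real-Time Guarantee}\label{sec:main}

\subsection{Overview}

We first recall the test of \cite[Theorem 3]{MZG}. Let $K$ be a maximal clique of the conflict graph that contains link $i$. A feasible set for $i$ and $K$ is a union $S$ of maximal cliques containing $i$, one of which is $K$, such that the minimum of $|S\cap I|$ over the maximal independent sets $I$ is one. Link $i$ passes if every such $K$ has a feasible set with $\sum_{l\in S}X_l/D_l\le N$.

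\begin{theorem}\label{thm:counter}
For every $N$, there is a uniform network of ten links with $D_i=T_i$ in which every link passes the feasible-set test but the traffic is not schedulable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

We therefore measure load by a fluid relaxation, which we round in bounded regions. Each packet receives many candidate transmissions, arranged in independent sets called rows. A small fraction of the rows get a channel of their own. Each packet then marks enough candidates to make up its deficit.

The difficulty is that the marked candidates come from different rows and may conflict. We group the rows into bundles in which all pairs of rows conflict in the same pattern. Planarity makes half of this pattern acyclic, and on an acyclic part, candidates from different rows can share a channel if the rows are taken in the right order.

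\subsection{Local-bundle-rounding (LBR) PPRC scheduling}

\begin{definition}[Fluid Load]
A \emph{plan} of load $W$ for $B\subseteq E$ consists of numbers $\lambda_{t,I}\ge0$, indexed by slots $t$ and independent sets $I\subseteq B$, such that
\[
\sum_I\lambda_{t,I}\le W\ \text{ for every }t,\qquad
\sum_{t\in w}\sum_{I\ni i}\lambda_{t,I}\ge X_i\ \text{ for every window $w$ of every }i\in B.
\]
The \emph{fluid load} $W(B)$ is the least load of a plan. The \emph{static load} is
\[
\overline W(B)=\min\Big\{\sum_I\lambda_I:\ \lambda\ge0,\ \sum_{I\ni i}\lambda_I\ge X_i/D_i\ \text{ for all } i\in B\Big\}.
\]
\end{definition}

By averaging a plan over shifts by the least common multiple of the periods and taking a limit, we may assume that it is periodic. Thus $W(B)$ is the value of a finite linear program. A static solution is a plan, so $W(B)\le\overline W(B)$. If $D_i=T_i$ for all $i$, averaging over all slots gives equality.

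\begin{definition}[Blocks and Tiles]
Let $m\ge3$ be an integer. For $a\in\{0,\dots,m-1\}$, the \emph{blocks} of \emph{layer} $a$ are the squares
\[(a+mb_1,\ a+mb_2)+[0,m-1)^2,\qquad b_1,b_2\in\mathbb Z.\]
Each block is cut into $k=\lceil m/r_0\rceil^2$ equal half-open squares called \emph{tiles}.
\end{definition}

We also use $B$ for the set of links located in block $B$, and we ignore empty blocks. Links in different blocks of one layer are more than $1$ apart and do not conflict. Each coordinate of a link excludes it from exactly one layer, so a link lies in a block in at least $m-2$ layers. A tile has diameter less than $2r_0$, so an independent set has at most one link in each tile.

A \emph{row} is a member of an ordered list of independent subsets of a block, with repetitions allowed. An \emph{entry} is an occurrence of a link in a row.

\begin{definition}[Pattern and Bundle]
Let row $I$ precede row $I'$. Their \emph{pattern} is the digraph on the tiles that has an arc $u\to v$, for $u\ne v$, whenever a link of $I$ in $u$ conflicts with a link of $I'$ in $v$. A \emph{bundle} is a sublist of at least two rows in which all pairs have the same pattern.
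\end{definition}

\begin{lemma}\label{lem:acyclic}
There is a positive integer $g=g(k)$ such that every pattern has sets of tiles $F_1,\dots,F_{2g}$, each inducing an acyclic digraph, with every tile in exactly $g$ of them.
\end{lemma}
\begin{proof}See Appendix~\ref{app:acyclic}.\end{proof}

\begin{lemma}\label{lem:color}
Divide a bundle into $P$ \emph{segments} of consecutive rows, and mark some entries. Suppose that each segment has at most $M$ marked entries in each tile. Then at most $2(P+k)(M+g)$ channels of one slot suffice to give each marked entry its own conflict-free opportunity.
\end{lemma}
\begin{proof}See Appendix~\ref{app:color}.\end{proof}

We use the following standard form of the Beck--Fiala argument \cite{BF}.

\begin{lemma}\label{lem:BF}
Let $Z_1,\dots,Z_n$ be random vectors with finite supports such that $\|Z_j\|_1\le\gamma$ always. One can choose a value $\zeta_j$ of each $Z_j$ so that $\|\sum_j\zeta_j-\sum_j\Ex Z_j\|_\infty\le2\gamma$. For explicitly given rational distributions, this takes polynomial time.
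\end{lemma}
\begin{proof}See Appendix~\ref{app:BF}.\end{proof}

Let $\Poi(\mu)$ be a Poisson variable of mean $\mu$, and define
\begin{equation}\label{eq:c}
\phi_X(s)=\Ex\Big(1-\frac{\Poi(sX)}{X}\Big)^{+},\qquad c_X=\min_{s\ge0}\,\{s+2\phi_X(s)\}.
\end{equation}
The term $s$ will pay for the rows that get their own channels, and $2\phi_X(s)$ for the marked entries.

\begin{lemma}\label{lem:poisson}
We have $1\le c_X\le c_1=1+\ln2$ and $c_X\le1+1/\sqrt X$. If $x\ge X$ and $h\ge s$ are positive integers and $Y$ is binomial with parameters $hx$ and $s/h$, then $\Ex(x-Y)^+\le x\,\phi_X(s)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poisson}.\end{proof}

Given $\varepsilon\in(0,1]$, set
\begin{gather*}
\delta=\varepsilon/10,\qquad m=2+\lceil2/\delta\rceil,\qquad q=P=\lceil4k/\delta\rceil,\qquad Q=q+4k,\\
h=(m-2)q,\qquad X_0=\lceil\delta^{-2}\rceil,\qquad \xi=\min\{X,X_0\}.
\end{gather*}
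Lemma~\ref{lem:poisson} gives $c_\xi\le c_X+\delta$. Choose a rational $s>0$ and an integer $\ell$ such that
\begin{equation}\label{eq:param}
s+2\phi_\xi(s)\le c_X+2\delta,\qquad \sqrt{2X_0Pk/\ell}+g/\ell\le\delta/(8h).
\end{equation}
Then $s<2\le h$. Put $L=P\ell$. There are at most $2^{k^2}$ patterns, so by Ramsey's theorem there is an $R$ such that any $R$ rows contain a bundle of $L$ rows. Apart from $\xi$ and $s$, all these parameters depend only on $\varepsilon$ and $r_0$.

Give each layer its own band of $\lfloor N/m\rfloor$ channels, and divide time into \emph{epochs} of $D_{\max}$ slots. Each block $B$ starts from a plan of some load $W_B$. The LBR algorithm has five steps.
\begin{enumerate}
\item \emph{Create rows.} In each block $B$ and slot $t$, list $n_B=\lceil QW_B\rceil$ rows so that every window of every link $i\in B$ contains at least $qX_i$ entries of $i$. This is done epoch by epoch with Lemma~\ref{lem:BF} (Appendix~\ref{app:local}).

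\item \emph{Create jobs.} For each packet of link $i$, keep exactly $qX_i$ entries in its window in each of the $m-2$ blocks of lowest layer that contain $i$. Delete all entries that are not kept. Write $X_i$ as a sum of integers in $[\xi,2\xi)$. For each summand $x$, form a \emph{job} of demand $x$ with $hx$ of the packet's entries, so that the jobs partition these entries.

\item \emph{Create bundles.} In each block and slot, remove bundles of $L$ rows until fewer than $R$ \emph{spare} rows remain. Divide each bundle into $P$ segments of $\ell$ rows.

\item \emph{Open and mark.} Declare each row open or closed, and order the entries of each job, by the deterministic rule of Lemma~\ref{lem:derand} below. A job of demand $x$ with $Y$ entries in open rows marks its first $(x-Y)^+$ entries. A marked entry may lie in an open row.

\item \emph{Assign channels.} In each block and slot, give one channel to each open row of a bundle and two channels to each spare row. All links of a row transmit on its channels. Serve the marked entries of each bundle on further channels by Lemma~\ref{lem:color}. Take all channels from the band of the block's layer, and omit any that do not fit.
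\end{enumerate}

\begin{theorem}\label{thm:local}
In a disk network, LBR is well defined and its schedule is conflict-free. The schedule of a block in an epoch depends only on the data of blocks within distance $O(m^2)$ and of epochs at most $O(m)$ away. For fixed $\varepsilon$ and $r_0$, it is computed in time polynomial in $D_{\max}$, the loads of these blocks, and the size of their plans over these epochs.
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\subsection{PPRC schedulability test}

For a bundle, let $M$ be the largest number of marked entries in one segment and one tile. By Lemma~\ref{lem:color}, the bundle needs at most
\[\Phi=(\text{number of its open rows})+2(P+k)(M+g)\]
channels. Let $\Phi_{B,t}$ be the sum of these costs in block $B$ and slot $t$.

We first analyze a \emph{random version} of Step 4. Each row has a coin that opens it with probability $s/h$. Each job orders its entries uniformly at random. All coins and orders are independent.

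\begin{lemma}\label{lem:mean}
In the random version, every bundle satisfies $\Ex\Phi\le L(c_X+3\delta)/h$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

The next lemma turns this mean into a bound that holds in every block and every slot.

\begin{lemma}\label{lem:derand}
The coins and orders can be fixed deterministically, in $12m$ rounds of local computation, so that $\Phi_{B,t}\le\Ex\Phi_{B,t}+C_1$ for all $B$ and $t$. The constant $C_1$ depends only on $\varepsilon$ and $r_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:derand}.\end{proof}

\begin{theorem}[Schedulability Condition]\label{thm:main}
For every $\varepsilon\in(0,1]$ and $r_0\in(0,1/2]$ there is a constant $C$ with the following property. Consider a disk network in which all demands are at least $X$. If
\begin{equation}\label{eq:test}
(c_X+\varepsilon)\,W_B+C\le N
\end{equation}
for each of the at most $m$ blocks $B$ that contain link $i$, then LBR gives every packet of $i$ at least $X_i$ opportunities in its window.
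\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The guarantee for link $i$ holds even if other blocks fail the test. One may take $W_B=W(B)$, whose linear program grows with the least common multiple of the periods in $B$. One may also take $W_B=\overline W(B)$, whose program has at most $(|B|+1)^k$ variables. With static loads, long deadlines can substitute for many channels.

\begin{corollary}\label{cor:frames}
In the setting of Theorem~\ref{thm:main}, use the blocks belonging to $\varepsilon/2$. There is a constant $C'=C'(\varepsilon,r_0)$ such that LBR, run on frames of consecutive slots, serves every packet of link $i$ whenever
\begin{equation}\label{eq:test2}
(c_X+\varepsilon)\,\overline W(B)+C'/D_{\min}\le N
\end{equation}
for each block $B$ that contains $i$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For few channels and short deadlines, we have a test with no additive term.

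\begin{theorem}[Schedulability for Every $N$]\label{thm:allN}
Let $m\ge3$ be any integer. The traffic of a uniform network is schedulable if every block $B$ satisfies
\begin{equation}\label{eq:test3}
\frac{5m}{m-2}\,W(B)\le N.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:allN}.\end{proof}

\subsection{Optimality analysis}

Every valid schedule is a plan of load $N$: let $\lambda_{t,I}$ count the channels that carry $I$ in slot $t$. Hence $W(E)\le N$ is necessary, even for a centralized scheduler. Moreover, $W(E)$ scales linearly with the demands. We say that a test has \emph{approximation ratio} at least $\theta$ if it accepts all traffic with $W(E)\le\theta N$. Such a test admits at least a fraction $\theta$ of the load of an optimal scheduler, which is the comparison made in \cite{MZG}.

\begin{theorem}[Approximation Ratio Lower Bound]\label{thm:ratio}
Consider disk networks in which all demands are at least $X$.
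\begin{enumerate}
\item Test \eqref{eq:test} with $W_B=W(B)$ has ratio at least $(1-C/N)/(c_X+\varepsilon)$.
\item If $D_i=T_i$ for all $i$, test \eqref{eq:test2} has ratio at least $\big(1-C'/(ND_{\min})\big)/(c_X+\varepsilon)$.
\item In uniform networks, test \eqref{eq:test3} has ratio at least $(1-2/m)/5$ for every $N$. This exceeds $1/6$ for $m\ge13$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

\begin{corollary}\label{cor:color}
Fix $\varepsilon$ and $r_0$. Given the disks, the conflict graph of a disk network can be colored in deterministic polynomial time with at most $(1+\ln2+\varepsilon)\chi_f+C+1$ colors. A unit disk graph of chromatic number $\chi$, given by its disks, can be colored in deterministic polynomial time with at most $2\chi$ colors.
\end{corollary}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

\subsection{Remarks: implementation strategies}

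A base station can act for each block. It needs the locations and traffic of nearby links, together with the common values $X$ and $D_{\max}$. Since arrivals are periodic, it can prepare the schedule $O(m)$ epochs in advance, and no negotiation is needed within a slot. Unlike LDP, LBR relies on geometry, and we make no claim for arbitrary conflict graphs.

\section{Numerical Study}\label{sec:num}

Differentiating \eqref{eq:c} gives $\phi_X'(s)=-\Pr\{\Poi(sX)<X\}$. The minimum is therefore attained at $s=\mu_X/X$, where $\Pr\{\Poi(\mu_X)<X\}=1/2$, and
\[c_X=1+2e^{-\mu_X}\mu_X^X/X!.\]
Table~\ref{tab:values} evaluates this formula. The case $X\ge2$ applies whenever $S_i>p_i$ for all links, as in the experiments of \cite{MZG}.

\begin{table}[!htbp]
\centering
\caption{Asymptotic guarantees of LBR (ratios rounded down)}\label{tab:values}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$X$ & 1 & 2 & 3 & 4 & 5 & 10\\\hline
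$c_X$ & 1.693 & 1.526 & 1.440 & 1.385 & 1.347 & 1.249\\\hline
$1/c_X$ & 0.590 & 0.655 & 0.694 & 0.721 & 0.742 & 0.800\\\hline
\end{tabular}
\end{table}

These are limits of worst-case bounds, and we report no simulations. The constant $C$ contains a Ramsey number and is far beyond any practical channel count. For the $3$ to $11$ channels and the short deadlines simulated in \cite{MZG}, only part 3 of Theorem~\ref{thm:ratio} is informative.

\section{Concluding Remarks}\label{sec:concl}

In disk networks with sufficiently many channels, a deterministic local scheduler can give every packet its PPRC guarantee at $59\%$ of the optimal load. The fraction tends to one as the required number of opportunities grows. For equal disks, a local test achieves almost $1/5$ with any number of channels. It remains open whether the additive constant can be made practical, whether $1+\ln2$ can be lowered, and whether the schedules of Theorem~\ref{thm:allN} can be found distributedly.

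\appendices

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Place five inner links at the corners of a regular pentagon of side $1$. On each side, erect an equilateral triangle pointing outward and place an outer link at its apex. The pairs at distance at most $1$ are exactly the sides of these five triangles, so the triangles are the maximal cliques. Let all links start at slot $0$ with $T_i=D_i=12$. Give the inner links demand $5N$ and the outer links demand $2N$.

An outer link has no neighbor outside its triangle. Every maximal independent set therefore contains exactly one link of each triangle, and each triangle is a feasible set. Its density sum is $(5N+5N+2N)/12=N$, so every link passes.

The inner links need $25N$ opportunities in the first $12$ slots. A channel carries at most two of them in a slot, so they receive at most $24N$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:acyclic}}\label{app:acyclic}

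We use the planar form of the Lucchesi--Younger theorem \cite{LY}: \emph{in a planar digraph, with parallel arcs allowed, the least number of arcs that meet all directed cycles equals the largest number of arc-disjoint directed cycles.}

Let $H$ be the pattern of rows $I$ and $I'$. Let $U$ be the set of tiles that have both an outgoing and an incoming arc. All directed cycles of $H$ lie in $U$. Each $u\in U$ contains a unique link $\alpha_u\in I$ and a unique link $\beta_u\in I'$. Since $\alpha_u$ conflicts with a link of $I'$, it is not in $I'$. So $\alpha_u\ne\beta_u$, and these two links conflict because they share a tile.

Form a digraph $H'$ on these $2|U|$ links. It has a \emph{tile arc} $\beta_u\to\alpha_u$ for each $u\in U$, and an arc $\alpha_u\to\beta_v$ for each arc $u\to v$ of $H[U]$. Directed cycles of $H'$ correspond to those of $H$. Since $H$ has no loops, each of them uses at least two tile arcs.

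We claim that $H'$ is planar. Draw each arc as the segment between the locations of its ends. Suppose that segments $\alpha\beta$ and $\alpha'\beta'$, with four distinct links $\alpha,\alpha'\in I$ and $\beta,\beta'\in I'$, have a common point. The triangle inequality through that point gives
\[
|z_\alpha-z_{\alpha'}|+|z_\beta-z_{\beta'}|\le|z_\alpha-z_\beta|+|z_{\alpha'}-z_{\beta'}|\le r_\alpha+r_{\alpha'}+r_\beta+r_{\beta'}.
\]
This contradicts the independence of $I$ and $I'$. Thus arcs with no common end are drawn disjointly. A small perturbation into general position preserves this and yields a plane drawing.

Now give the tiles positive integer weights $y_u$ with total $y$. Replace the tile arc of $u$ by $y_u$ parallel copies, and every other arc by $y$ copies. There are at most $y/2$ arc-disjoint directed cycles, so some set of at most $y/2$ arcs meets all directed cycles. On each cycle of $H'$, this set contains all copies of some arc, and that arc must be a tile arc. Delete the tiles whose tile arcs have all their copies in the set. The remaining tiles induce an acyclic subgraph of $H$ of weight at least $y/2$.

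By scaling and continuity, an acyclic set of at least half the total weight exists for all nonnegative real weights. The minimax theorem then gives a distribution on acyclic sets that contains each tile with probability at least $1/2$. It may be taken rational. There are finitely many digraphs on $k$ tiles, so one denominator $2g$ serves all patterns. List the sets with their multiplicities, and remove surplus occurrences of each tile until exactly $g$ remain. \hfill$\square$

\section{Proof of Lemma~\ref{lem:color}}\label{app:color}

Apply Lemma~\ref{lem:acyclic} to the pattern of the bundle. For each $f$, choose an injective map $\tau_f:F_f\to\{1,\dots,k\}$ such that $\tau_f(u)<\tau_f(v)$ for every arc $u\to v$ within $F_f$.

Consider the marked entries of segment $p$ in tile $u$. Give them distinct labels $(f,j)$ with $u\in F_f$ and $1\le j\le\lceil M/g\rceil$. There are at least $M$ such labels. Assign the entry with label $(f,j)$ to the channel named
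\[(f,\ j,\ p+\tau_f(u)).\]
This uses at most $2g\lceil M/g\rceil(P+k)\le2(P+k)(M+g)$ channels.

Take two distinct entries on one channel, in segments $p,p'$ and tiles $u,v$ respectively. If $u=v$, then $p=p'$, which is impossible because their labels agree. So $u\ne v$, and the two links are distinct. Assume that $\tau_f(u)>\tau_f(v)$. Then $p<p'$, so the entry in $u$ lies in the earlier row. A conflict would give an arc $u\to v$ in the pattern, and hence $\tau_f(u)<\tau_f(v)$. This contradiction shows that the links do not conflict. \hfill$\square$

\section{Proof of Lemma~\ref{lem:BF}}\label{app:BF}

Start with the weights $x_{j,\zeta}=\Pr\{Z_j=\zeta\}$. We keep $\sum_\zeta x_{j,\zeta}=1$ for every $j$, and we never change a weight that equals $0$ or $1$.

Suppose that $f>0$ weights are fractional. They involve at most $f/2$ indices $j$. Call a coordinate $c$ \emph{heavy} if the sum of $|\zeta(c)|$ over the fractional pairs $(j,\zeta)$ exceeds $2\gamma$. These sums add up to at most $f\gamma$, so fewer than $f/2$ coordinates are heavy. Preserving all the sums $\sum_\zeta x_{j,\zeta}$ and the heavy coordinates of $\sum_{j,\zeta}x_{j,\zeta}\,\zeta$ therefore imposes fewer than $f$ linear equations on the fractional weights. Move in a nonzero direction satisfying these equations until another weight becomes integral, and repeat.

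At the end, each $j$ has one value of weight $1$. A coordinate is unchanged while it is heavy. After it ceases to be heavy, each remaining weight changes by less than $1$ overall, so the coordinate changes by at most $2\gamma$. For polynomial running time, move in each iteration to a vertex of the polytope defined by the current equations and bounds. \hfill$\square$

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Let $x\ge X$. The mean of $x$ independent $\Poi(s)$ variables is the average of the means of all their subsets of size $X$. Jensen's inequality gives $\phi_x(s)\le\phi_X(s)$. In particular,
\[c_X\le c_1=\min_s\,(s+2e^{-s})=1+\ln2.\]
Also $\phi_X(s)\ge(1-s)^+$, so $c_X\ge1$. Taking $s=1$ gives
\[c_X\le1+\Ex|\Poi(X)-X|/X\le1+1/\sqrt X.\]

A convex function $\psi$ satisfies $\psi(n)\ge\psi(0)+n(\psi(1)-\psi(0))$ for all integers $n\ge0$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot decrease the expectation of $\psi$. Apply this to the $hx$ independent summands of $Y$, one at a time. It gives $\Ex(x-Y)^+\le x\phi_x(s)\le x\phi_X(s)$. \hfill$\square$

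\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

For Step 1, fix a block $B$ and an epoch. Let each row of slot $t$ equal $I$ with probability $Q\lambda_{t,I}/n_B$, and be empty with the remaining probability. Associate with the row a vector indexed by packets. It has a $1$ for each packet whose link is in the row and whose window contains $t$, and zeros elsewhere. Its $\ell_1$-norm is at most $k$. Choose the rows of the epoch by Lemma~\ref{lem:BF}.

The expected number of entries in a window of link $i$ is at least $QX_i$. The window meets at most two epochs, and each contributes an error of at most $2k$. So the window has at least $QX_i-4k\ge qX_i$ entries. Step 2 is then possible because $X_i\ge\xi$, and Step 3 by the choice of $R$.

Within a block, every channel carries an independent set. Blocks of one layer do not conflict, and different layers use different bands. So the schedule is conflict-free.

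Call two block--epoch pairs \emph{adjacent} if their squares intersect and their epochs differ by at most one. Steps 1--3 and 5 use only data within a constant number of adjacency steps. The same holds for each of the $12m$ rounds of Step 4 (Appendix~\ref{app:derand}). Since blocks have side less than $m$, the locality bounds follow. A bundle is found by searching a set of $R$ rows, and each bundle cost depends on a constant number of variables of constant range. The remaining work consists of applications of Lemma~\ref{lem:BF} to instances of polynomial size. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Write $\phi=\phi_\xi(s)\le1$. A job of demand $x$ has $hx$ entries in distinct rows, so its number $Y$ of entries in open rows is binomial with parameters $hx$ and $s/h$. Its order is independent of $Y$. By Lemma~\ref{lem:poisson}, each of its entries is marked with probability $\Ex(x-Y)^+/(hx)\le\phi/h$.

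Let $M_{p,u}$ count the marked entries in segment $p$ and tile $u$. There are at most $\ell$ entries there, so $\Ex M_{p,u}\le\ell\phi/h\le\ell$. Write $M_{p,u}=\sum_JM_J$, where $M_J$ is the contribution of job $J$.

The links of these jobs all lie in $u$, so any two of them are equal or conflict. Hence no row, in any block or slot, contains entries of two of these jobs. The variables $M_J$ thus depend on disjoint sets of coins and orders, and they are independent. Since $0\le M_J<2X_0$,
\[\operatorname{Var}M_{p,u}\le\sum_J\Ex M_J^2\le2X_0\,\Ex M_{p,u}\le2X_0\ell.\]
There are $Pk$ pairs $(p,u)$, so
\[
\Ex M\le\frac{\ell\phi}{h}+\Ex\Big(\sum_{p,u}(M_{p,u}-\Ex M_{p,u})^2\Big)^{1/2}\le\frac{\ell\phi}{h}+\sqrt{2X_0Pk\ell}.
\]
Using $L=P\ell$, $k/P\le\delta/4$ and \eqref{eq:param}, we obtain
\[
\frac{\Ex\Phi}{L}\le\frac sh+2\Big(1+\frac kP\Big)\Big(\frac\phi h+\frac{\delta}{8h}\Big)
\le\frac{s+2\phi+\delta}{h}\le\frac{c_X+3\delta}{h}.
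\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:derand}}\label{app:derand}

Call the coins and orders \emph{variables}. Every bundle cost lies between $0$ and $\Phi_{\max}=L+2(P+k)(\ell+g)$. It depends only on the coins of its $L$ rows, the orders of the at most $Lk$ jobs with an entry in the bundle, and the coins of all rows that contain entries of these jobs. A job has fewer than $2hX_0$ entries. Thus, with $d=4LkhX_0$, each bundle cost depends on at most $d$ variables. Conversely, a variable affects at most $1+2khX_0\le d$ bundle costs.

Each variable has an \emph{owner}, which is a block--epoch pair. A coin belongs to the block and epoch of its row. An order belongs to the block and epoch of one fixed entry of its job. All entries of a job have the same link and lie in one window. Therefore $\Phi_{B,t}$ depends only on owners whose square meets $B$ and whose epoch differs by at most one from that of $t$.

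Give the owner with layer $a$, block indices $b_1,b_2$ and epoch $e$ the class
\[(a,\ b_1\bmod2,\ b_2\bmod2,\ e\bmod3).\]
There are $12m$ classes. Two different blocks of one layer with equal parities are more than $m$ apart in some coordinate, so they cannot both meet $B$. Three consecutive epochs have different residues. Hence each $\Phi_{B,t}$ depends on at most one owner in each class.

Process one class per round, with all its owners acting in parallel. A variable shares a bundle cost with fewer than $d^2$ other variables. So an owner can split its variables greedily into $d^2$ batches such that no bundle cost depends on two variables of one batch. It fixes the batches in turn, as follows.

Condition on all values fixed so far. For a variable $v$ of the current batch, let $Z_v$ be the vector, indexed by pairs $(B,t)$, of the changes in the conditional expectations of $\Phi_{B,t}$ caused by revealing $v$. Then $\Ex Z_v=0$ and $\|Z_v\|_1\le d\Phi_{\max}$. The variables are independent and each bundle cost involves at most one variable of the batch. Revealing the whole batch therefore changes the conditional expectations by exactly $\sum_vZ_v$. Lemma~\ref{lem:BF} supplies values for which each of them changes by at most $2d\Phi_{\max}$. This computation uses only the bundles affected by the owner's variables and the other variables of those bundles.

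Each $\Phi_{B,t}$ is affected by at most $12md^2$ batches, and after the last round it equals its conditional expectation. The lemma follows with $C_1=24md^3\Phi_{\max}$. Every owner performs a finite computation, so the procedure is well defined on the infinite time axis. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:frames}}\label{app:main}

\emph{Theorem~\ref{thm:main}.} The parameters satisfy $mQ/h\le(1+\delta)^2$ and $c_X+3\delta\le2\le h$. Since $\delta\le1/10$, they also satisfy $(1+\delta)^2(c_X+3\delta)\le c_X+\varepsilon$.

A block $B$ has at most $n_B/L$ bundles in a slot, and $n_B\le QW_B+1$. By Lemmas~\ref{lem:color}, \ref{lem:mean} and~\ref{lem:derand}, the number of channels that it requests in slot $t$ is at most
\[
\Phi_{B,t}+2R\le\frac{(QW_B+1)(c_X+3\delta)}{h}+C_1+2R\le\frac{(c_X+\varepsilon)W_B}{m}+C_1+2R+1.
\]
Set $C=m(C_1+2R+1)$. If $B$ satisfies \eqref{eq:test}, the request is at most $N/m$. It is an integer, so it fits into the band. Thus no block containing link $i$ omits a channel.

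Consider a job of link $i$ with demand $x$. It receives one opportunity for each entry in an open row and a further one for each marked entry. In a spare row, the two channels cover both possibilities. The job therefore receives at least $Y+(x-Y)^+\ge x$ opportunities in its packet's window. No opportunity is counted for two entries of the same link. Summing over the jobs of a packet gives at least $X_i$. \hfill$\square$

\emph{Corollary~\ref{cor:frames}.} Once the plans are given, the proofs above do not use periodicity. They need only that the windows of each link are known, disjoint intervals of bounded length.

Put $\eta=\varepsilon/12$ and $\nu=\max\{1,\lfloor\eta D_{\min}\rfloor\}$, so that $\nu\ge\eta D_{\min}/2$. Treat each frame of $\nu$ consecutive slots as one slot with $\nu N$ channels. Shrink each window to the frames that it fully contains. A window of link $i$ retains at least $(1-2\eta)D_i/\nu$ frames. This is immediate for $\nu=1$. Otherwise it retains at least $D_i/\nu-2$ frames, and $\nu\le\eta D_i$.

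An optimal static solution, multiplied by $\nu/(1-2\eta)$, is therefore a plan for the new instance. Apply Theorem~\ref{thm:main} with $\varepsilon/2$ and its constant $C$. After division by $\nu$, the condition reads
\[\frac{c_X+\varepsilon/2}{1-2\eta}\,\overline W(B)+\frac C\nu\le N.\]
The first coefficient is at most $c_X+\varepsilon$, because $c_X+\varepsilon\le3$. So \eqref{eq:test2} suffices with $C'=2C/\eta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:allN}}\label{app:allN}

Say that a vertex \emph{dominates} itself and its neighbors. We use the graph form of the Aharoni--Haxell theorem \cite{AH}, obtained by representing each vertex by the set consisting of itself and its incident edges:

\emph{Let the vertices of a finite graph be partitioned into classes. Suppose that, for every nonempty set $A$ of classes, the subgraph induced by their union contains an independent set that cannot be dominated by fewer than $|A|$ vertices of that subgraph. Then some independent set contains one vertex of every class.}

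Let $W=\max_BW(B)$, and fix an optimal plan in each block. For each slot $t$ and each channel, draw a set of links as follows. Choose a layer uniformly. In each of its blocks, choose $I$ with probability $\lambda_{t,I}/W$, and the empty set otherwise. Take the union, which is independent. For a packet of link $i$, the expected number of drawn sets in its window that contain $i$ is at least
\begin{equation}\label{eq:five}
N\cdot\frac{m-2}{m}\cdot\frac{X_i}{W}\ge5X_i.
\end{equation}

Take any finite set of packets, and replace each packet of link $i$ by $X_i$ copies. Each copy has a class of vertices, one for each slot--channel pair in its window. Join two vertices if they have the same slot and channel and their links are equal or conflict. An independent set that meets every class is a valid schedule for these packets.

Let $A$ be a nonempty set of copies. For each packet with a copy in $A$, select one such copy. Let $U$ consist of those vertices of the selected copies whose link belongs to the set drawn for their slot and channel. Since the windows of a link are disjoint, $U$ is independent. By \eqref{eq:five}, $\Ex|U|\ge5|A|$. Fix an outcome with $|U|\ge5|A|$.

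The members of $U$ dominated by one vertex have locations in a common disk of radius $1$, and these locations are pairwise more than $1$ apart. There are at most five of them. Indeed, among six points of the disk, either one is the center or two subtend an angle of at most $60^\circ$ at the center, and in both cases two points are within distance $1$. Dominating $U$ thus takes at least $|A|$ vertices.

By the Aharoni--Haxell theorem, every finite set of packets can be scheduled. Each packet has finitely many possible assignments, so K\H{o}nig's infinity lemma gives a schedule for all packets. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:ratio} and Corollary~\ref{cor:color}}\label{app:ratio}

\emph{Theorem~\ref{thm:ratio}.} Restricting a plan to a block shows that $W(B)\le W(E)$. If $D_i=T_i$ for all $i$, then also $\overline W(B)=W(B)$. For each of the three stated values $\theta$, the inequality $W(E)\le\theta N$ therefore implies \eqref{eq:test}, \eqref{eq:test2} or \eqref{eq:test3}, respectively, in every block. \hfill$\square$

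\emph{Corollary~\ref{cor:color}.} Let all links start at slot $0$ with $T_i=D_i=X_i=1$. Then $\overline W(B)\le\overline W(E)=\chi_f$. Run LBR with optimal static plans and
\[N=\big\lceil(c_1+\varepsilon)\max_B\overline W(B)+C\big\rceil.\]
By Theorem~\ref{thm:main}, each link receives a channel in slot $0$. Choosing one such channel per link gives a proper coloring. The linear programs have polynomial size, and the rest takes polynomial time by Theorem~\ref{thm:local}.

For the second statement, take $\varepsilon=1/10$. Check by exhaustive search whether the graph has a clique of the constant size $5(C+1)$. If it does, then $C+1\le\chi/5$, and the coloring above uses at most $(1+\ln2+0.3)\chi<2\chi$ colors. Otherwise, apply \cite[Lemma 19]{FD}. It states that a unit disk graph on $n$ given points with clique number at most $\omega$ can be colored with at most $2\chi$ colors in time $O(n\log n)+2^{O(\omega\log\omega)}n$, and its algorithm is deterministic. \hfill$\square$

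\end{document}
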